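# The Limits of Lifted Difference-in-Means for Activation Steering under Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Several recent steering methods compute a difference-in-means (DiM) vector in a nonlinear feature space, hoping to act on class differences that superposition hides from the mean. Existing theory shows that such a vector can *detect* these differences. We determine how well it can *edit* them, optimizing over all feature maps of all widths. For read-outs linear in the steering vector, with $n$ generic features in dimension $d$ and an unknown class mean, the best guaranteed improvement over plain DiM is $\Theta(d/n+1/d)$, even if the method knows the feature dictionary. Superposition therefore removes the benefit of lifting. For a uniformly random feature, we identify an asymptotically optimal lift: the lowest-order moment at which the classes differ. For a small variance change in a Gaussian model, the minimax relative error over all differentiable decoders is exactly $(d-1)/(d+8)$. In contrast, three rounds of DiM with quadratic features achieve a dimension-free improvement.

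## 1 Introduction

Activation steering controls a language model by editing its hidden states. The standard edit adds the difference between the mean activations of a target class and a source class [1, 2]. It moves every activation by the same vector, so it cannot, for example, amplify a feature only when that feature fires.

Pham et al. [3] proposed to address this by changing the space in which DiM is computed. Their method, HiDRA, applies a wide random nonlinear map, adds the DiM vector of the lifted activations, and projects back. They show that under a superposition model the lifted vector carries second-order information, and they leave the principled choice of the lift to future work. Kernelized Activation Steering [4] extends the approach to general kernels.

These results do not say whether the extra information moves activations to the right place. That is the question studied here: **how much can the best possible lift improve on plain DiM?**

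The answer is governed by an algebraic constraint. A lifted DiM vector is a difference operator, taken along the direction of the feature being steered, applied to one fixed function of the class mean. Difference operators along different directions commute, so the edits for different features are tied to one another. When there are many more features than dimensions, these ties leave almost no useful nonlinear freedom.

**Contributions.**

1. For every feature dictionary, we bound the gain of every lift over plain DiM by the third and fourth moments of the feature overlaps. For generic dictionaries the bound is of order $d/n+1/d$, and this order is attained (Theorem 3.2, Corollary 3.3).
2. For any bounded single-feature concept with a uniformly random direction, we compute the optimal average error over all lifts up to $O(1/d)$ (Theorem 3.4).
3. For variance steering in the Gaussian model of [3], we find the exact small-gap minimax error, allowing nonlinear decoders and a strength tuned to each instance (Theorem 3.5).
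4. We transfer the average-case bound to HiDRA at finite strength, and show that three rounds of DiM escape the one-round bounds (Section 4).

**Organization.** Section 2 gives background, Section 3 states the main results, and Section 4 draws consequences. Sections 5 and 6 discuss related work and limitations. All proofs are in the Appendix.

**Notation.** Throughout, $d\ge2$ and $\xi\sim\mathcal N(0,I_d)$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\partial_v$ for the derivative along $v$. Constants $c,C>0$ may change from line to line. They depend only on the concept, and on $\tau$ where it appears. They never depend on the dimension, dictionary, background or lift.

## 2 Background

### 2.1 Activation Steering in a Lifted Space

Let $\phi:\mathbb R^d\to\mathcal H$ be a measurable map into a separable Hilbert space, with at most polynomial growth. For source and target laws $P$ and $Q$, the lifted DiM vector is
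$$\delta=\mathbb E_Q\phi-\mathbb E_P\phi .$$
A **lift** is a pair $(\phi,J)$, where the read-out $J(x):\mathcal H\to\mathbb R^d$ is linear, measurable in $x$, and has operator norm of at most polynomial growth. At strength $\alpha$ it steers by
$$x\mapsto x+\alpha F(x),\qquad F(x)=J(x)\delta .$$
No bound is placed on the width or on the growth constants. Plain DiM is the case $\phi(x)=x$, $J=I$. The raw-gradient step of [4] is the case $J=D\phi^*$. A linear combination of fields $F$ is again the field of a lift, by concatenating features.

More generally, a **regular rule** steers by $x\mapsto\Psi(x,\alpha\delta)$. We require that $\Psi(x,\cdot)$ be Fréchet differentiable at $0$ for almost every $x$, and that $|\Psi(x,\delta)-x|\le \mathrm{poly}(|x|)\|\delta\|$ for $\delta$ in a fixed neighborhood of $0$. The derivative $J(x)$ defines a lift. HiDRA is the regular rule
$$\phi(x)=\sigma_s(Ax),\qquad \Psi(x,\delta)=A^\dagger\sigma_s^{-1}\big(\sigma_s(Ax)+\delta\big),$$
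where $\sigma_s$ is the LeakyReLU of slope $s\in(0,1)$, and $A\in\mathbb R^{m\times d}$ has rank $d$ and no zero row.

### 2.2 The Superposition Hypothesis

The superposition hypothesis [5] describes an activation as a sum of feature directions weighted by amplitudes, with more features than dimensions. Changing a concept changes a few amplitudes. An ideal intervention makes that change and leaves the rest of the activation intact.

## 3 What a Lifted Feature Space Can Gain

### 3.1 Setup: From Detection to Counterfactual Error

**Definition 3.1 (Superposition model).** A *concept* is a bounded random pair $(a,b)\in\mathbb R^q\times\mathbb R^q$ of source and target amplitudes. Amplitudes are measured from their source mean, so $\mathbb Ea=0$, and we put $r=\mathbb Eb$.

A *dictionary* is a law $\mathcal D$ on the unit sphere for which $S=\mathbb E\,vv^\top$ is invertible. If $q\ge2$, we also require $\mathbb Ev=0$.

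A *placement* $\theta=(\mu,V)$ consists of an offset $\mu\in\mathbb R^d$ and a matrix $V=(v_1,\dots,v_q)$ of directions. Under $\mathbb E_V$ the columns are drawn independently from $\mathcal D$. The source activation and its counterfactual target are
$$X=\mu+W+Va+\xi,\qquad X^*=X+V(b-a).$$
The *background* $W$ is any random vector with finite moments. The variables $(a,b)$, $W$, $\xi$ are independent of each other and of the placement.

The background represents all other features, and may be sparse, anisotropic or multimodal. A lift may depend on the concept, the dictionary and the law of $W$. It learns the placement only through $\delta_\theta=\mathbb E\phi(X^*)-\mathbb E\phi(X)$. With $F_\theta=J\delta_\theta$, define
$$\mathrm{Err}(\theta,\alpha)=\mathbb E|X+\alpha F_\theta(X)-X^*|^2,\qquad \mathrm{Gain}(\theta,\alpha)=\mathbb E|V(b-a-r)|^2-\mathrm{Err}(\theta,\alpha).$$
The first term of the gain is the error of plain DiM. A fixed strength can be absorbed into $J$, so the best guaranteed gain is
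$$\mathrm{Gain}^*(\mathcal D)=\sup_{\text{lifts}}\ \inf_{\mu}\ \mathbb E_V\,\mathrm{Gain}(\theta,1).$$

### 3.2 The Price of Superposition

For independent $v,v'\sim\mathcal D$, put
$$\rho_N=\mathbb E(v\cdot v')^N=|\mathbb E\,v^{\otimes N}|^2,\qquad \epsilon(\mathcal D)=\|S^{-1}\|_{\rm op}\,(\rho_3+\rho_4).$$
An orthonormal basis has $\epsilon=2$, and the uniform law on the sphere has $\epsilon=3/(d+2)$. For $q=1$, also define
$$f_1=r\,\mathrm{Cov}(b-a,a),\qquad f_2=\tfrac12\big[r\,\mathrm{Cov}(b-a,a^2)+(\mathbb Ea^2-\mathbb Eb^2)\,\mathrm{Cov}(b-a,a)\big].$$

**Theorem 3.2 (Gain of the best lift).** *Let $r\neq0$.*

1. *For every dictionary and background, $\mathrm{Gain}^*(\mathcal D)\le C\,\epsilon(\mathcal D)$.*
2. *If $\mathcal D$ is uniform on the sphere, then every lift has a placement $\theta$ with $\sup_{\alpha\in\mathbb R}\mathrm{Gain}(\theta,\alpha)\le C/d$.*
3. *If $q=1$ and $W=0$, then $\mathrm{Gain}^*(\mathcal D)\ge c\,(f_1^2\rho_3+f_2^2\rho_4)/\|S\|_{\rm op}$. Polynomial features of degree at most three achieve this bound.*

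**Corollary 3.3 (Generic dictionaries).** *Let $q=1$, $W=0$, $r\ne0$ and $f_2\ne0$. Draw $n\ge C_0d$ independent uniform directions, where $C_0$ is an absolute constant, and let $\mathcal D$ be uniform on them. With probability at least $0.9$,*
$$c\Big(\frac dn+\frac1d\Big)\le \mathrm{Gain}^*(\mathcal D)\le C\Big(\frac dn+\frac1d\Big).$$

The proofs are in Appendices B.1–B.3. For an orthonormal dictionary, part 3 gives such a concept a gain independent of $d$. The gain vanishes as $d$ and $n/d$ grow.

As an example, let a feature fire with probability $\pi\in(0,1)$ and amplitude $a_0>0$, and let the target double it whenever it fires. Then $r=\pi a_0$ and $f_2=-\pi^2(1-\pi)a_0^4$. Plain DiM has error $\sigma^2=\pi(1-\pi)a_0^2$, and under heavy superposition no lift can guarantee less than $\sigma^2-o(1)$. An affine edit has error $\sigma^2/(1+\sigma^2)<1$ (Proposition 4.3).

### 3.3 Only the Lowest-Order Difference Can Be Used

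Theorem 3.2 takes the worst offset. For uniform directions, any fixed amount of Gaussian uncertainty about the offset already limits every lift on average. Moreover, the optimum can be computed, including when $r=0$.

Let $q=1$, and let $k$ be the least integer with $\mathbb Ea^k\ne\mathbb Eb^k$. It exists whenever $a$ and $b$ have different laws. Fix $\tau>0$, and let $Y$ be the sum of $a$ and an independent $\mathcal N(0,1+\tau^2)$ variable. Let $\mathcal P_k$ be the space of polynomials spanned by $y^{k-1},y^{k-3},\dots$, and put
$$\mathcal E_k=\min_{p\in\mathcal P_k}\mathbb E\big(b-a-p(Y)\big)^2 .$$

**Theorem 3.4 (Optimal average error).** *Let $v$ be uniform on the sphere and let $\mu\sim\mathcal N(0,\tau^2I)$ be independent of it. For every background and every lift,*
$$\mathbb E_\theta\,\mathrm{Err}(\theta,1)\ge\mathcal E_k-C/d .$$
*If $W=0$, a lift with $\phi(x)=x^{\otimes k}$ has average error exactly $\mathcal E_k$.*

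The proof is in Appendix B.4. If the class means differ, then $k=1$ and $\mathcal E_1=\mathrm{Var}(b-a)$. In that case **plain DiM is optimal among all lifts up to $O(1/d)$**, whatever the higher-order differences between the classes.

### 3.4 The Exact Limit of Variance Steering

We next consider the variance-discriminative features that motivate [3]. Let
$$P=\mathcal N(\mu,I),\qquad Q=\mathcal N(\mu,I+\Delta\,vv^\top),\qquad |v|=1 .$$
Here we allow every regular rule and ask only that the steered law approach the target law. For $T=\Psi(\cdot,\alpha\delta)$, define
$$\mathcal R(\mu,v,\alpha)=\liminf_{\Delta\downarrow0}\frac{\mathcal W_2^2(T_\#P,Q)}{\mathcal W_2^2(P,Q)},$$
where $\mathcal W_2$ is the quadratic Wasserstein distance. Doing nothing gives $\mathcal R=1$.

**Theorem 3.5 (Exact minimax error).**
$$\min_{\text{regular rules}}\ \sup_{\mu,v}\ \inf_{\alpha\in\mathbb R}\ \mathcal R(\mu,v,\alpha)=\frac{d-1}{d+8}.$$

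The proof is in Appendix B.5. For each unit of variance that the optimal rule adds along $v$, it adds one third of a unit along every orthogonal direction. At $d=4096$, no rule can guarantee removing $0.22\%$ of the squared distance.

## 4 Consequences for Steering Methods

### 4.1 HiDRA at Finite Strength

HiDRA is nonlinear in $\delta$, but few of its units cross their kink. Theorem 3.4 therefore applies to it up to a small remainder (Appendix B.6).

**Corollary 4.1.** *In the setting of Theorem 3.4, at every width $m$, the root mean squared counterfactual error of HiDRA is at least*
$$\sqrt{(\mathcal E_k-C/d)_+}-C\,\mathrm{cond}(A)\,(|\alpha|/s)^{3/2}\,d^{-1/4}.$$

**Remark 4.2 (Some restriction on the decoder is necessary).** Take $q=1$, $W=0$, $r\ne0$ and $\phi(x)=(x,|x|^2)$. Then $\delta=(rv,\ 2r\,v\cdot\mu+\mathbb Eb^2-\mathbb Ea^2)$. An unrestricted decoder can recover $v$ and $v\cdot\mu$ from this vector and apply the Bayes-optimal edit. Thus nonlinearity in the steering vector can achieve what no choice of features achieves with a linear read-out.

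### 4.2 Three Rounds Outperform Any Width

**Proposition 4.3.** *Let $q=1$, $W=0$ and $\mathrm{Var}\,a\ne\mathrm{Var}\,b$. Apply plain DiM, then a lift with $\phi(x)=xx^\top$, then plain DiM again, recomputing $\delta$ from the steered source each time. With a read-out independent of the placement, the gain is*
$$\frac{\mathrm{Cov}(b-a,a)^2}{1+\mathrm{Var}\,a}$$
*for every $d$ and every placement. In the model of Section 3.4, the same scheme with a suitable strength maps $P$ exactly to $Q$.*

The proof is in Appendix B.6.

## 5 Related Work

The closest results on **lifted steering** are the Fisher-ratio and residual-signal bounds of Pham et al. [3], and the witness-ascent guarantee of Abdullaev et al. [4]. The latter method is closely related to one step of the MMD gradient flow [6]. These results concern detection or a surrogate score. To our knowledge, no earlier result bounds the steering error over all feature maps.

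In **high-dimensional testing**, standard kernel statistics are known to favor low-order moment differences [7, 8]. Theorem 3.4 resembles those results, but its cause is different. For detection, one can reweight a kernel to emphasize any chosen order. Our bounds hold after every such reweighting.

Work on **affine steering** matches variances or covariances directly [9, 10], and [10] re-estimates steering vectors sequentially. Proposition 4.3 realizes an edit of this known kind using DiM steps alone. Wang et al. [11] quantify the counterfactual error of translations and of affine maps with a misplaced center. On **superposition**, Garg et al. [12] bound how many features can be read linearly, whereas our question concerns editing.

The proofs use classical tools: the Bargmann transform and hypercontractivity [13], the Funk–Hecke formula, and Følner-type averaging. The antisymmetric construction in Appendix B.2 is a Koszul relation. The one-third ratio in Section 3.4 parallels the Cauchy relations for pair forces in elasticity.

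## 6 Concluding Remarks

Under heavy superposition, widening or redesigning the feature space adds almost nothing to one round of DiM with a linear read-out. Useful changes must enter elsewhere, for instance by re-estimating between rounds, centering on the class mean, or using the steering vector nonlinearly.

The finite-gap theorems do not cover methods that threshold $\delta$, normalize the edit separately for each input, or fit their features to the particular pair of classes. Their constants depend on the size of the concept relative to the noise. Finally, all results measure error in activation space within a model, and make no claim about downstream benchmark scores.

## Appendix A Further Notation and Standard Facts

**Bargmann transform.** For $f$ square integrable under $\mathcal N(0,I)$, put
$$\tilde f(z)=\mathbb Ef(\xi+z)=\mathbb E\big[f(\xi)e^{z\cdot\xi-|z|^2/2}\big].$$
This is an isometry onto a space of entire functions in which different degrees are orthogonal and
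$$\|\langle T,z^{\otimes N}\rangle\|^2\le N!\,|T|^2,\quad\text{with equality for symmetric }T. \tag{1}$$
In this space $\partial_v$ is adjoint to multiplication by $v\cdot z$. Let $H_j$ be the orthonormal Hermite polynomials. For $|v|=1$, the transform sends $H_j(v\cdot\xi)$ to $(v\cdot z)^j/\sqrt{j!}$. It sends $e^{w\cdot\xi-|w|^2/2}$ to $e^{w\cdot z}$. Vector-valued functions are treated coordinatewise.

Write $\|f\|_\lambda=\|f(\lambda\,\cdot)\|$ for a power series $f$. By (1), homogeneous $f,g$ of degrees $i,j$ satisfy $\|fg\|^2\le\binom{i+j}{i}\|f\|^2\|g\|^2$. Cauchy–Schwarz then gives, for all $f,g$,
$$\|fg\|\le\|f\|_{\sqrt2}\,\|g\|_{\sqrt2}. \tag{2}$$
Nelson's hypercontractive inequality states that $(\mathbb E f(\xi)^4)^{1/4}\le\|\tilde f\|_{\sqrt3}$.

**Spherical harmonics.** Put $D_h=\mathbb E|\xi|^{2h}=d(d+2)\cdots(d+2h-2)$, with $D_0=1$. Then
$$\big\||z|^{2h}\big\|^2=2^hh!\,D_h,\qquad D_{h+h'}\ge D_hD_{h'},\qquad D_h\ge d\,h!\quad(h\ge1). \tag{3}$$
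Let $v$ be uniform and let $\omega$ be a harmonic homogeneous polynomial of degree $l$. The Funk–Hecke formula reads
$$\mathbb E_v[\omega(v)(v\cdot z)^N]=\lambda_{N,l}\,|z|^{N-l}\omega(z),\qquad \lambda_{l+2h,\,l}=\frac{(l+2h)!}{2^hh!\,D_{l+h}}, \tag{4}$$
and $\lambda_{N,l}=0$ unless $N-l$ is even and nonnegative.

**Change of measure.** For integrable $f$,
$$\mathbb Ef(a,b,Va+\xi)=\mathbb E\big[f(a,b,\xi)\,e^{Va\cdot\xi-|Va|^2/2}\big],\qquad \mathbb E_a\,e^{Va\cdot\xi-|Va|^2/2}\ge c_0:=e^{-q\mathbb E|a|^2/2}. \tag{5}$$
The inequality follows from Jensen's inequality and $\mathbb Ea=0$.

## Appendix B Proofs

### B.1 Test Fields Orthogonal to Every Lift

For $\gamma\in\mathbb R$ and $y\in\mathbb R^q$, let $G_\gamma(y)=\mathbb E[e^{\gamma b\cdot y}-e^{\gamma a\cdot y}]$.

**Lemma B.1.** *Suppose that $\mathbb E_V\|\tilde\eta_V\|<\infty$ and that $\mathbb E_V[\tilde\eta_V(z)\,G_\gamma(V^\top z)]=0$ for all $z\in\mathbb R^d$. Then every measurable $\beta$ of polynomial growth satisfies*
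$$\mathbb E\big[\eta_V(\xi)\cdot\big(\beta(\xi+\gamma Vb)-\beta(\xi+\gamma Va)\big)\big]=0 .$$

*Proof.* Work one coordinate at a time. The left side is the integral of $\beta$ against a signed measure with all exponential moments. The Laplace transform of this measure is $e^{|z|^2/2}\,\mathbb E_V[\tilde\eta_V(z)G_\gamma(V^\top z)]=0$, so the measure vanishes. ∎

The lower bounds on the error follow by finding such an $\eta$ close to the nonlinear part of the desired edit.

### B.2 Proof of Theorem 3.2, Parts 1 and 2

**Step 1: reduction to a correlation.** For a placement $\theta$, write
$$\|F\|_\theta^2=\mathbb E|F(\mu+W+\xi)|^2,\qquad \langle F,u\rangle_\theta=\mathbb E[F(\mu+W+\xi)\cdot u(\xi)].$$
Define $u_V$ by
$$\tilde u_V(z)=V\,U(V^\top z),\qquad U(y)=\mathbb E[(b-a-r)e^{a\cdot y}].$$
It has mean zero because $U(0)=0$. Expanding the square and using (5),
$$\mathrm{Gain}(\theta,\alpha)=2\alpha\langle F_\theta,u_V\rangle_\theta-\mathbb E|\alpha F_\theta(X)-Vr|^2\le2\alpha\langle F_\theta,u_V\rangle_\theta-c_0\|\alpha F_\theta-Vr\|_\theta^2. \tag{6}$$

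**Step 2: the test field.** Relabel so that $r_1\ne0$. Put $G=-G_{-1}$ and write $G(y)=r\cdot y+G^{\ge2}(y)$, where $G^{\ge2}$ has no terms of degree below two. Write $U_i(y)=\sum_jy_jU_{ij}(y)$ by assigning each monomial to one variable that divides it.

Call a power series in $y$ *tame* if its degree-$N$ coefficients have absolute sum at most $C^{N+1}/N!$. Since $(a,b)$ is bounded, $G$, the $U_{ij}$ and their pairwise products are tame. By (1), a tame $f$ has $\|f(V^\top z)\|_\lambda$ bounded uniformly in $d$ and $V$, for each $\lambda$.

Let $V'$ be an independent copy of $V$, and put $y=V^\top z$, $y'=V'^\top z$. Define
$$K(V,V')=\frac1{r_1}\sum_{i,j}v_i\,U_{ij}(y)\;v_j^\top S^{-1}v_1',\qquad \tilde\eta_V=\mathbb E_{V'}\big[\big(K(V,V')-K(V',V)\big)G(y')\big].$$
Antisymmetry gives $\mathbb E_V[\tilde\eta_VG(y)]=0$, so Lemma B.1 applies with $\gamma=-1$. Also $\tilde\eta_V(0)=0$, and $\sup_V\mathbb E|\eta_V(\xi)|^4<\infty$ by hypercontractivity.

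**Step 3: the test field is close to $u_V$.** We show that $e_V:=\|\tilde\eta_V-\tilde u_V\|$ satisfies
$$\mathbb E_V\,e_V^2\le C\epsilon(\mathcal D). \tag{7}$$
We have $\mathbb E[v_1'\,(r\cdot y')]=r_1Sz$, where $\mathbb Ev=0$ is used if $q\ge2$. Hence $\mathbb E_{V'}[K(V,V')\,r\cdot y']=\tilde u_V$, and
$$r_1(\tilde\eta_V-\tilde u_V)=\sum_{i,j}\Big(v_i\,U_{ij}(y)\;v_j^\top S^{-1}M_0-M_{ij}S^{-1}v_1\Big), \tag{8}$$
where
$$M_0=\mathbb E[v_1'\,G^{\ge2}(y')],\qquad M_{ij}=\mathbb E[v_i'v_j'^\top\,(U_{ij}G)(y')].$$

Expand $M_0$ and $M_{ij}$ in monomials of $y'$. Each term contains a moment tensor $\mathbb E[v'_{i_1}\otimes\cdots\otimes v'_{i_N}]$ of order $N\ge3$. If index $i$ occurs $N_i$ times, its squared norm is $\prod_i\rho_{N_i}$. This product is at most $\rho_3+\rho_4$, by the following cases.

- If some $N_i\ge3$, use $\rho_{N}\le\rho_4$ for $N\ge4$ and $\rho_N\le 1$ for all $N$.
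- Otherwise $q\ge2$. If some $N_i=1$, the product vanishes.
- In the remaining case at least two multiplicities equal $2$, and $\rho_2^2\le\rho_4$.

By (1) and tameness, $\|M_0\|_{\sqrt2}^2+\|M_{ij}\|^2\le C(\rho_3+\rho_4)$. Since $S^{-1/2}v$ has identity second moment,
$$\mathbb E\|v_j^\top S^{-1}M_0\|_{\sqrt2}^2\le\|S^{-1}\|_{\rm op}\|M_0\|_{\sqrt2}^2,\qquad \mathbb E\|M_{ij}S^{-1}v_1\|^2\le\|S^{-1}\|_{\rm op}\|M_{ij}\|^2 .$$
Together with (2) and (8), this proves (7).

If $\mathcal D$ is uniform on the sphere, rotation invariance shows that the two norms under these expectations do not depend on $v_j$ or $v_1$. In that case $e_V^2\le C/d$ for every $V$.

**Step 4: averaging over the offset.** Fix a lift. Let $\chi_L(\mu)\propto(1+|\mu|/L)^{-p}$ be a probability density, with $p$ large enough for the polynomially growing quantities below to be integrable. With $\Phi(x)=\mathbb E\phi(x+W+\xi)$, we have $\delta_\theta=\mathbb E[\Phi(\mu+Vb)-\Phi(\mu+Va)]$. Substituting $x=\mu+\xi$,
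$$\int\mathbb E\big[\chi_L(\mu+\xi)\,\eta_V(\xi)\cdot F_\theta(\mu+W+\xi)\big]d\mu=\int\chi_L(x)\,\mathbb E\big[\eta_V(\xi)\cdot J(x+W)\delta_{(x-\xi,V)}\big]dx=0 .$$
The expectations here include $V$. The last equality is Lemma B.1, applied for fixed $x$ and $W$ to $\beta=J(x+W)\Phi(x-\cdot)$.

Now $|\chi_L(\mu+\xi)/\chi_L(\mu)-1|\le(1+|\xi|/L)^p-1$, which tends to zero in fourth mean as $L\to\infty$. Hölder's inequality therefore gives
$$\Big|\int\chi_L\,\mathbb E_V\langle F_\theta,\eta_V\rangle_\theta\,d\mu\Big|\le\iota_L\int\chi_L\,\mathbb E_V\|F_\theta\|_\theta\,d\mu,\qquad \iota_L\to0 . \tag{9}$$

**Part 1.** The field $F'_\theta=F_\theta-Vr$ also comes from a lift, and $\langle F'_\theta,u_V\rangle_\theta=\langle F_\theta,u_V\rangle_\theta$. Apply (9) to $F'$ and use (6):
$$\int\chi_L\,\mathbb E_V\mathrm{Gain}(\theta,1)\,d\mu\le\int\chi_L\,\mathbb E_V\big[2(e_V+\iota_L)\|F'_\theta\|_\theta-c_0\|F'_\theta\|_\theta^2\big]d\mu\le\frac{\mathbb E_V(e_V+\iota_L)^2}{c_0}.$$
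Let $L\to\infty$ and use (7).

**Part 2.** The function $\theta\mapsto\langle F_\theta,\eta_V\rangle_\theta$ is continuous. Indeed, $\delta_\theta$ is continuous, $V\mapsto\eta_V$ is continuous in mean square, and translation is continuous in polynomially weighted $L^1$. The set of placements is connected.

Suppose that $|\langle F_\theta,\eta_V\rangle_\theta|>\|F_\theta\|_\theta/d$ for all $\theta$. Then this function has constant sign, which contradicts (9) for large $L$. So choose $\theta$ at which the inequality fails.

For any $\alpha$, put $w=\|\alpha F_\theta-Vr\|_\theta$. Since $u_V-\eta_V$ has mean zero,
$$\alpha\langle F_\theta,u_V\rangle_\theta=\langle\alpha F_\theta-Vr,\,u_V-\eta_V\rangle_\theta+\alpha\langle F_\theta,\eta_V\rangle_\theta\le e_Vw+\frac{w+|Vr|}d .$$
By (6), the gain is at most $(e_V+1/d)^2/c_0+2|Vr|/d\le C/d$. ∎

### B.3 Proofs of Theorem 3.2, Part 3, and Corollary 3.3

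For $q=1$, direct expansion gives $(UG)(y)=f_1y^2+f_2y^3+\cdots$. Fix $j\in\{1,2\}$. Let $\psi$ be the polynomial with $\mathbb E\psi(t+\sqrt2\,\xi_1)=t^{j+1}/(j+1)$. Choose a lift with
$$J(x)\phi(x')=-\mathbb E_{v'}\big[v'\,\psi(v'\cdot(x-x'))\big].$$
Monomial features of degree at most three suffice. Its field, as a function of $x-\mu$, does not depend on $\mu$, and its transform is
$$\tilde F_v=\mathbb E[B(z-av)-B(z-bv)]=G(\partial_v)B,\qquad B(z)=\frac{\mathbb E_{v'}[v'(v'\cdot z)^{j+1}]}{j+1}.$$
By adjointness,
$$\mathbb E_v\langle\tilde F_v,\tilde u_v\rangle=\mathbb E_v\langle B,\ v\,(UG)(v\cdot z)\rangle=j!\,f_j\,\rho_{j+2}.$$
On polynomials of degree at most three, $\partial_v$ has norm at most $\sqrt3$. Since $G(0)=0$,
$$\mathbb E|F_\theta(X)|^2=\mathbb E_a\|e^{a\partial_v}G(\partial_v)B\|^2\le C\|\partial_vB\|^2 .$$
Moreover,
$$\mathbb E_v\|\partial_vB\|^2\le\|S\|_{\rm op}\,(j+1)\|B\|^2=\|S\|_{\rm op}\,j!\,\rho_{j+2}.$$
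By the identity in (6), the field $rv+\lambda F_\theta$ has average gain at least $\rho_{j+2}(2\lambda\,j!f_j-C\lambda^2\|S\|_{\rm op})$ for every $\mu$. Optimize over $\lambda$ and take the better value of $j$. This proves part 3.

For the corollary, the covariance estimate for isotropic sub-Gaussian vectors [14, Theorem 4.6.1] gives $I/(2d)\preceq S\preceq2I/d$ with probability at least $0.95$ when $n\ge C_0d$. Over the draw of the dictionary, $\rho_3+\rho_4$ has mean at most $2/n+3/d^2$. By Markov's inequality, it is at most $20$ times this with probability at least $0.95$. Finally, $\rho_4\ge1/n$ and $\rho_4\ge\rho_2^2\ge1/d^2$ always hold. Apply parts 1 and 3. ∎

### B.4 Proof of Theorem 3.4

**Attainment.** For $\phi(x)=x^{\otimes k}$, the lower moments cancel and $\delta_\theta=(\mathbb Eb^k-\mathbb Ea^k)v^{\otimes k}$. Contracting with copies of $x$ and of the identity matrix produces $v\,p(v\cdot x)$ for any $p\in\mathcal P_k$. When $W=0$, $(a,b,v\cdot X)$ has the law of $(a,b,Y)$, so $\mathcal E_k$ is attained.

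For the lower bound, put $t=\tau^2/(1+\tau^2)$ and $\gamma=t^{-1/2}$. Call a pair $(l,j)$ *exceptional* if $j=0$, $l\le k$ and $l\equiv k\pmod 2$.

**Lemma B.2.** *Let $f_v(\xi)=\mathbb E_{a,b}[\beta(\xi+\gamma bv)-\beta(\xi+\gamma av)]$, where $\beta$ is scalar and has polynomial growth. Let $\omega$ be a spherical harmonic of degree $l\ge1$, and suppose $(l,j)$ is not exceptional. Then*
$$\big|\mathbb E[f_v(\xi)\,\omega(v)H_j(v\cdot\xi)]\big|\le C^{l+j}d^{-1/2}\,(\mathbb E\omega^2)^{1/2}(\mathbb Ef^2)^{1/2}.$$

*Proof.* Normalize $\mathbb E\omega(v)^2=1$. Then $\omega(z)=\langle T,z^{\otimes l}\rangle$ for a symmetric traceless $T$ with $l!\,|T|^2=D_l$. Write $G_\gamma(y)=\sum_{N\ge k}g_Ny^N$, so that $g_k\ne0$ and $|g_N|\le C^N/N!$.

Let $p\ge0$ be the largest integer with $p\le\min(l,k)$ and $p\equiv k\pmod2$. Put $e=l-p$ and
$$w_v(z)=\langle T,v^{\otimes p}\otimes z^{\otimes e}\rangle .$$
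This is harmonic of degree $p$ in $v$, and $w_z(z)=\omega(z)$. Also
$$\mathbb E_v\|w_v\|^2=\frac{e!\,p!\,|T|^2}{D_p}\le\frac{D_l}{D_p}\le(1+k)^eD_e. \tag{10}$$

Put $\Omega(z)=g_k\lambda_{k,p}|z|^{k-p}\omega(z)$. By (4),
$$\mathbb E_v[w_v(z)G_\gamma(v\cdot z)]=\Omega R,\qquad \mathbb E_v[\omega(v)(v\cdot z)^jG_\gamma(v\cdot z)]=\Omega R',$$
where $R=\sum_{h\ge0}R_h|z|^{2h}$ and $R'=\sum_{h\ge0}R'_h|z|^{2h}$ have coefficients
$$R_h=\frac{g_{k+2h}\,\lambda_{k+2h,\,p}}{g_k\lambda_{k,p}},\qquad R'_h=\frac{g_{k+e+2h-j}\,\lambda_{k+e+2h,\,l}}{g_k\lambda_{k,p}} .$$
Here $g_N=0$ for $N<k$. To see that $R'$ has no negative powers, consider a contributing degree $N$. It satisfies $N\ge\max(l,k)$ and $N\equiv l\pmod 2$. If $l\ge k$, then $p=k$ and $N-l\ge k-p$. If $l<k$, then $N-l\ge k-p-1$, and parity again gives $N-l\ge k-p$.

Consequently,
$$\tilde\eta_v=R\,\omega(v)(v\cdot z)^j-R'\,w_v$$
satisfies the identity required in Lemma B.1. It remains to bound its distance from $\omega(v)(v\cdot z)^j$. All norms below include the mean square over $v$.

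We have $R_0=1$. From (3), (4) and $N!/(N-j)!\le2^Nj!$,
$$|R_h|\le\frac{C^{h+1}}{h!\,D_h},\qquad |R'_h|\le\frac{C^{l+h}\,j!}{h!\,D_{e+h}} .$$
By (2) and (3),
$$\|(R-1)\,\omega(v)(v\cdot z)^j\|\le\sum_{h\ge1}\frac{C^{h+j}\sqrt{j!}}{\sqrt{h!\,D_h}}\le C^{j+1}\sqrt{j!/d}.$$

A nonzero $R'_h$ requires $e+2h\ge j$. It also requires $e+h\ge1$, because $e=0$ forces $j\ge1$ for a non-exceptional pair. Hence
$$h!\,D_{e+h}\ge d\,h!\,(e+h)!\ge d\,2^{-(e+2h)}\,j!\,(e+2h-j)! .$$
Using (2), (3) and (10), and summing over these $h$,
$$\|R'w_v\|\le\sum_h\frac{C^{l+h}\,j!}{\sqrt{h!\,D_{e+h}}}\le\sqrt{j!/d}\,\sum_h\frac{C^{l+h}}{\sqrt{(e+2h-j)!}}\le C^{l+j}\sqrt{j!/d}.$$
Lemma B.1 gives $\mathbb E[f_v\eta_v]=0$. Divide by $\sqrt{j!}$ and apply Cauchy–Schwarz. ∎

**Reduction to a correlation.** Let $p^*$ attain $\mathcal E_k$. Put $Y=v\cdot(X-W)$ and $F'=F_\theta(X)-v\,p^*(Y)$. Then
$$\mathbb E_\theta\mathrm{Err}(\theta,1)=\mathcal E_k+\mathbb E|F'|^2-2\,\mathbb E\big[(b-a-p^*(Y))\,v\cdot F'\big].$$
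Use (5) to pass to the reference law $\mathbb E_0$, under which $X-W=x:=\mu+\xi$. Under this law,
$$\zeta=\frac{x}{\sqrt{1+\tau^2}},\qquad Z=\frac{\mu-tx}{\sqrt t}$$
are independent standard Gaussian vectors, independent of $(v,W)$, and $\xi=\sqrt{1-t}\,\zeta-\sqrt t\,Z$. We obtain
$$\mathbb E_\theta\mathrm{Err}(\theta,1)\ge\mathcal E_k+c_0\,\mathbb E_0|F'|^2-2\,\mathbb E_0\big[\Gamma(v\cdot\zeta,v\cdot Z)\,v\cdot F'\big], \tag{11}$$
where
$$\Gamma(y,y')=\mathbb E_{a,b}\Big[\big(b-a-p^*(\sqrt{1+\tau^2}\,y)\big)\,e^{a(\sqrt{1-t}\,y-\sqrt t\,y')-a^2/2}\Big].$$

Expand $\Gamma=\sum\Gamma_{ij}H_i(y)H_j(y')$. This function does not depend on $d$. It is a bounded mixture of polynomials times exponentials, so $|\Gamma_{ij}|\le C^{i+j+1}/\sqrt{i!\,j!}$. If $(i+1,j)$ is exceptional, then $j=0$ and $H_i(\cdot/\sqrt{1+\tau^2})\in\mathcal P_k$. The normal equations for $p^*$ then give $\Gamma_{ij}=0$.

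**Bounding the correlation.** Condition on $(\zeta,W)$. Since $\mu=tx+\sqrt t\,Z$, each coordinate of $F_\theta(X)$ has the form $f_v(Z)$ of Lemma B.2. The same holds for $v\,p^*(v\cdot x)$, by the attainment construction, and hence for $F'$.

Put $l=i+1$, and let $\omega_\zeta(v)$ be the degree-$l$ harmonic component of $v\mapsto v\,H_i(v\cdot\zeta)$. The whole function has mean square $1$, and
$$\mathbb E_\zeta\big[vH_i(v\cdot\zeta)\cdot v'H_i(v'\cdot\zeta)\big]=(v\cdot v')^l .$$
The space of degree-$l$ harmonics has dimension $(d+2l-2)(d+l-3)!/(l!\,(d-2)!)$. Multiplying this by $\lambda_{l,l}$ gives
$$\mathbb E|\omega_\zeta(v)|^2=\prod_{h=0}^{l-2}\frac{d-1+h}{d+2h}\ge1-\frac{l^2}d .$$
Apply Lemma B.2 to each coordinate of $\omega_\zeta$, and Cauchy–Schwarz over the coordinates and over $(\zeta,W)$. The remaining harmonic components have norm at most $l/\sqrt d$. Thus, for every non-exceptional $(i+1,j)$,
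$$\big|\mathbb E_0[H_i(v\cdot\zeta)H_j(v\cdot Z)\,v\cdot F']\big|\le C^{i+j+1}d^{-1/2}(\mathbb E_0|F'|^2)^{1/2}.$$
Summing against $\Gamma_{ij}$ bounds the last expectation in (11) by $Cd^{-1/2}(\mathbb E_0|F'|^2)^{1/2}$. Completing the square proves the theorem. ∎

### B.5 Proof of Theorem 3.5

**Linearization.** Put $\Phi(\mu)=\mathbb E\phi(\mu+\xi)$ and $\bar J(\mu)=\mathbb EJ(\mu+\xi)$. Both are smooth, with derivatives of polynomial growth. We have $\delta=\frac\Delta2\partial_v^2\Phi(\mu)+O(\Delta^2)$. By dominated convergence,
$$T(x)=x+\tfrac{\alpha\Delta}2F(x)+o(\Delta)\quad\text{in }L^2(P),\qquad F=J\,\partial_v^2\Phi(\mu).$$
Let $\bar F=\mathbb EF(\mu+\xi)$, and let $M$ be the symmetric part of $\mathbb E[F(\mu+\xi)\xi^\top]$. Up to $o(\Delta)$, the steered law has mean $\mu+\frac{\alpha\Delta}2\bar F$ and covariance $I+\alpha\Delta M$.

Gelbrich's inequality [15] says that $\mathcal W_2$ between two laws is at least $\mathcal W_2$ between the Gaussians with the same means and covariances. For covariances $\Sigma,\Sigma'=I+O(\Delta)$, the covariance part of the squared Gaussian distance is $\frac14|\Sigma-\Sigma'|^2+o(\Delta^2)$. Since $\mathcal W_2^2(P,Q)=\frac{\Delta^2}4+o(\Delta^2)$,
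$$\mathcal R(\mu,v,\alpha)\ge|\alpha\bar F|^2+|\alpha M-vv^\top|^2. \tag{12}$$

**A divergence identity.** Put $\Xi_v=vv^\top-\frac3{d+2}I$. Then
$$\langle\Xi_v,vv^\top\rangle=\frac{d-1}{d+2},\qquad |\Xi_v|^2=\frac{(d-1)(d+8)}{(d+2)^2},\qquad \|\Xi_v\|_{\rm op}\le1 .$$
For uniform $v$, we have $\mathbb E[v(v\cdot z)^3]=\frac{3|z|^2z}{d(d+2)}$ and $\mathbb E(v\cdot z)^2=|z|^2/d$. Hence $\mathbb E_v[\Xi_vz\,(v\cdot z)^2]=0$. Equivalently, the differential operator $\mathbb E_v[\Xi_v\nabla\partial_v^2]$ vanishes.

Now differentiate $\bar F=\bar J\,\partial_v^2\Phi$ in $\mu$. The derivative falling on $\Phi$ drops out by this identity. The derivative falling on $\bar J$ gives $\mathbb E[F\xi^\top]$. Therefore
$$\operatorname{div}_\mu\mathbb E_v[\Xi_v\bar F]=\mathbb E_v\langle\Xi_v,M\rangle .$$
Integrate against the density $\chi_L$ of Appendix B.2, which satisfies $|\nabla\chi_L|\le(p/L)\chi_L$:
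$$\Big|\int\chi_L\,\mathbb E_v\langle\Xi_v,M\rangle\,d\mu\Big|\le\frac pL\int\chi_L\,\mathbb E_v|\bar F|\,d\mu. \tag{13}$$

**Lower bound.** For each $\iota>0$ there is a pair $(\mu,v)$ with $|\langle\Xi_v,M\rangle|\le\iota|\bar F|$. Otherwise the continuous function $\langle\Xi_v,M\rangle$ would have constant sign, contradicting (13) for large $L$.

Fix this pair and any $\alpha$. If $|\alpha\bar F|>1$, then $\mathcal R>1$ by (12). Otherwise,
$$\sqrt{\mathcal R}\ge\frac{\langle\Xi_v,\,vv^\top-\alpha M\rangle}{|\Xi_v|}\ge\sqrt{\frac{d-1}{d+8}}-\frac\iota{|\Xi_v|}.$$
Let $\iota\to0$.

**Attainment.** Take the polynomial lift with $J(x)\phi(x')=|x-x'|^2(x-x')$. Gaussian moments give $J(x)\delta=\Delta(I+2vv^\top)(x-\mu)$. The steered law is Gaussian, so
$$\mathcal R=|2\alpha(I+2vv^\top)-vv^\top|^2 .$$
The minimum over $\alpha$ is $1-\frac9{d+8}=\frac{d-1}{d+8}$, for every $(\mu,v)$. ∎

### B.6 Proofs of Corollary 4.1 and Proposition 4.3

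**Corollary 4.1.** Let $A_i$ be the rows of $A$. HiDRA differs from its linearization in $\delta$ by $A^\dagger e$, where $e_i$ vanishes unless unit $i$ crosses its kink. Precisely,
$$|e_i|\le\frac{|\alpha\delta_i|}s\,\mathbf 1\Big\{|A_i\cdot X|\le\frac{|\alpha\delta_i|}s\Big\}.$$
Given the placement, the noise $\xi$ bounds the probability of this event by $|\alpha\delta_i|/(s|A_i|)$. Since $\sigma_s$ is $1$-Lipschitz, $|\delta_i|\le C|A_i\cdot v|$. Also $\mathbb E_v|A_i\cdot v|^3\le C|A_i|^3d^{-3/2}$. Hence
$$\mathbb E|A^\dagger e|^2\le C(|\alpha|/s)^3d^{-3/2}\,\|A^\dagger\|_{\rm op}^2\,|A|^2\le C(|\alpha|/s)^3\,\mathrm{cond}(A)^2\,d^{-1/2}.$$
The linearization is a lift, so Theorem 3.4 and the triangle inequality finish the proof. ∎

**Proposition 4.3.** The first round matches the means. The quadratic DiM vector is then $\delta=(\mathrm{Var}\,b-\mathrm{Var}\,a)\,vv^\top$. Use the read-out
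$$J(x)\delta=\frac{\lambda\,\delta x}{\mathrm{Var}\,b-\mathrm{Var}\,a}.$$
The third round restores the mean, so the final activation is $X+rv+\lambda v\,(a+v\cdot\xi)$. Its gain is $2\lambda\,\mathrm{Cov}(b-a,a)-\lambda^2(1+\mathrm{Var}\,a)$, and optimizing $\lambda$ gives the stated value.

In the Gaussian model, $\delta=\Delta\,vv^\top$ and the same scheme gives $x+\lambda vv^\top(x-\mu)$. For $\lambda=\sqrt{1+\Delta}-1$, this map sends $P$ to $Q$. ∎
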